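# Support Recovery at the Critical Rate with a Sparsely Sampled Half-Sample Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a complex Bernoulli-Gaussian $n$-vector, with sparsity $q$ and nonzero entries of variance $P$, be multiplied by a unitary matrix. Each output is observed with probability $p$ in unit Gaussian noise. Tulino, Caire, Verdú and Shamai proved that, for free matrices and $p\le q$, the support recovery error rate stays bounded away from zero as $P\to\infty$. We show that one explicit unitary matrix, the cyclic half-sample delay, has no such floor at $p=q$, and we determine its error rate near that point up to logarithmic factors. For fixed $q$, $p\le q$, small $\varepsilon=q-p+1/\log(1+P)$ and large $n$, the optimal error rate lies between $c\varepsilon/\log(1/\varepsilon)$ and $\varepsilon\log^C(1/\varepsilon)$. The same law holds for the normalized mean-square error, and for consecutive rows of the DFT matrix. We also prove that no sensing matrix has error rate below $\min\{q,1-q\}(1-p/q)$, and that randomly sampled unitary matrices approach this bound at high SNR. Hence, just below the critical rate and as $P\to\infty$, the half-sample delay is optimal up to a polylogarithmic factor.

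**Index Terms:** Compressed sensing, support recovery, Cauchy and Vandermonde matrices, phase transitions, logarithmic gas.

## I. Introduction

### A. Model Setup

We work with the observation model of [1], with the unobserved rows deleted:
$$\mathbf y=\mathbf G\mathbf v+\mathbf z. \tag{1}$$
Here:

- $b_0,\dots,b_{n-1}$ are iid Bernoulli-$q$, with $0<q<1$, and $S=\{k:b_k=1\}$ is the support;
- $v_k=0$ for $k\notin S$, and the other entries of $\mathbf v$ are iid $\mathcal{CN}(0,P)$;
- $a_0,\dots,a_{n-1}$ are iid Bernoulli-$p$, $\mathcal A=\{j:a_j=1\}$, and $m=|\mathcal A|$;
- $\mathbf G$ consists of the rows in $\mathcal A$ of an $n\times n$ matrix $\mathbf U$, and is known to the estimator;
- $\mathbf z$ has iid $\mathcal{CN}(0,1)$ entries, and $\mathbf G,\mathbf v,\mathbf z$ are independent.

The optimal support recovery error rate and the normalized mean-square error are
$$D^{(n)}=\min_{\hat{\mathbf b}}\frac1n\sum_k\mathbb P[\hat b_k\ne b_k],\qquad M^{(n)}=\frac{\mathbb E\|\mathbf v-\mathbb E[\mathbf v|\mathbf y,\mathbf G]\|^2}{nP}.$$
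Let $\mathbf G_S$ denote the columns of $\mathbf G$ in $S$. An estimator that is told the support has normalized mean-square error
$$\kappa^{(n)}=\frac1n\,\mathbb E\operatorname{tr}\mathbf K_S,\qquad \mathbf K_S=(\mathbf I+P\mathbf G_S^\dagger\mathbf G_S)^{-1}.$$

Write $\omega^t=e^{2\pi it/n}$. Our main example is the *half-sample delay*
$$U_{jk}=\frac1n\sum_{l=0}^{n-1}\omega^{l(j-k-1/2)}=\frac2n\,\frac{\omega^k}{\omega^k-\omega^{j-1/2}}. \tag{2}$$
This matrix is circulant with eigenvalues $\omega^{-l/2}$, so it is unitary. It does not depend on $p$, $q$ or $P$. The analysis also covers *consecutive DFT rows*, for which $m=\lfloor pn\rfloor$ and $G_{jk}=\omega^{jk}/\sqrt n$ for $0\le j<m$.

Logarithms are natural, and $\lambda=\log(1+P)$. The positive constants $c,C$ depend at most on $q$ and may change from line to line.

### B. Existing results

For $p>q$, the error vanishes at high SNR with iid Gaussian matrices [2], [4], and spatial coupling attains this threshold efficiently [3]. Reeves and Gastpar [4], [5] showed that iid matrices need a sampling rate $q+\Theta(1/\log P)$ to reach a fixed small error rate. In particular they fail at $p=q$.

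Tulino, Caire, Verdú and Shamai [1, Theorem 6] proved the same failure for free matrices, such as Haar-distributed $\mathbf U$. This part of [1] does not use the replica method. For $p=q=0.2$ it gives an error rate of at least about $0.098$ at every SNR, and the authors note that their bounds also apply to randomly sampled DFT rows. Later work proved replica formulas for several ensembles [7], [8]. Many structured matrices are also known to behave like free ones, rigorously for regularized least squares [9] and empirically for Bayesian reconstruction [10].

The closest earlier way to lower the floor is *rate sharing* [6], which sets a fraction of the columns to zero so that the remaining coordinates are sampled above the critical rate. It is optimal for worst-case noiseless signals [6, Proposition 1]. The fraction must be tuned to $p$, $q$ and $P$, and any fixed choice leaves a floor. The converse for random signals in [6] assumes a Haar-distributed sparsity basis. The converse for arbitrary matrices in [5] becomes trivial as $P\to\infty$.

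Consecutive DFT rows are the setting of super-resolution [11], [12]. Guarantees there rely on density or separation conditions that a Bernoulli support violates, and contiguous submatrices are exponentially ill-conditioned [13].

Our proof uses the classical interpretation of Vandermonde and Cauchy determinants as a logarithmic gas [14]. It compares random-field fluctuations with an interaction energy, an idea due to Imry and Ma [15]. The conclusion is analogous to the rounding of first-order transitions by disorder [16], although we use no theorem from that literature.

### C. Organization

Section II finds the smallest high-SNR error rate over all sensing matrices. Section III states the main result, Theorem 3, and derives it from two estimates on determinants. The Appendices contain the remaining proofs.

## II. Bounds for Arbitrary Sensing Matrices

### A. Lower Bound

**Theorem 1.** Let $\mathbf G$ be any random matrix, independent of $(\mathbf v,\mathbf z)$, whose number of rows satisfies $\mathbb E m\le pn$. For all $n$ and $P$,
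$$D^{(n)}\ge\frac{\min\{q,1-q\}}q\,\kappa^{(n)},\qquad M^{(n)}\ge\kappa^{(n)}\ge q-p. \tag{3}$$

*Proof:* Revealing $S$ gives $M^{(n)}\ge\kappa^{(n)}$. At least $|S|-m$ eigenvalues of $\mathbf K_S$ equal one, so $\kappa^{(n)}\ge q-p$.

To bound the error on $b_k$, reveal $S\setminus\{k\}$. Under $b_k=0$ and $b_k=1$, the observation has centered Gaussian densities $f_0,f_1$ with covariances $\boldsymbol\Sigma_0\preceq\boldsymbol\Sigma_1$. Hence $f_1\ge r_kf_0$ pointwise, where Cramer's rule gives
$$r_k=\det\boldsymbol\Sigma_0/\det\boldsymbol\Sigma_1=[\mathbf K_{S\cup\{k\}}]_{kk}\le1.$$
The Bayes error $\int\min\{qf_1,(1-q)f_0\}$ is therefore at least $\min\{q,1-q\}r_k$. Since $r_k$ is independent of $b_k$, we have $q\sum_k\mathbb Er_k=\mathbb E\operatorname{tr}\mathbf K_S$. ∎

### B. Tightness

Rate sharing needs zero columns, which a unitary matrix cannot have. The bound is nevertheless tight for unitary matrices.

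**Theorem 2.** For every $0<p\le q$ and $\delta>0$ there is a sequence of deterministic unitary matrices $\mathbf U$ such that, under Bernoulli-$p$ sampling and for all sufficiently large $P$,
$$\limsup_{n\to\infty}D^{(n)}\le\min\{q,1-q\}(1-p/q)+\delta .$$

*Proof:* See Appendix A. ∎

The matrices in Theorem 2 change with $\delta$. From now on the matrix is fixed.

## III. Error Rate Near the Critical Sampling Rate

### A. Main Result

**Theorem 3.** For every $q\in(0,1)$ there are $c,C,\varepsilon_0>0$ with the following property. Let $\mathbf G$ be the Bernoulli-sampled half-sample delay, or consecutive DFT rows. Suppose that $p\le q$ and
$$\varepsilon:=q-p+\frac1{\log(1+P)}\le\varepsilon_0 .$$
Then, for all sufficiently large $n$, both $D^{(n)}$ and $M^{(n)}$ lie in the interval
$$\Big[\ \frac{c\,\varepsilon}{\log(1/\varepsilon)},\ \ \varepsilon\log^C\frac1\varepsilon\ \Big]. \tag{4}$$

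The proof is in Section III-E. Throughout, we take $\varepsilon_0\le q/2$.

### B. Special Cases

In these statements $n\to\infty$ first.

1) *Critical rate.* At $p=q$, the error rate is $(\log P)^{-1+o(1)}$ as $P\to\infty$. Thus [1, Theorem 6] fails if freeness is replaced by unitarity.

2) *Below the critical rate.* As $P\to\infty$, the error rate is at most $(q-p)\log^C\frac1{q-p}$ for small $q-p>0$. By Theorem 1, no matrix is better by more than a polylogarithmic factor. The error rate of free matrices stays bounded away from zero as $p\uparrow q$.

3) *Above the critical rate.* Extra samples can be discarded, so for large $P$ the error rate is at most $(\log\log P)^C/\log P$, uniformly over $p\ge q$. For free matrices, the SNR needed for a fixed small error rate diverges as $p\downarrow q$.

4) *Choice of DFT rows.* At high SNR, and for $p$ equal to or slightly below $q$, consecutive rows are strictly better than random rows.

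### C. Known Support via a Logarithmic Gas

In both ensembles $\mathbf G\mathbf G^\dagger=\mathbf I$. For weights $w_k\ge0$, the Cauchy–Binet formula gives
$$\det(\mathbf I+P\mathbf G\operatorname{diag}(\mathbf w)\mathbf G^\dagger)=\sum_{|B|=m}|\det\mathbf G_B|^2\prod_{k\in B}(1+Pw_k). \tag{5}$$
In particular,
$$\varphi(S):=\log\det(\mathbf I+P\mathbf G_S\mathbf G_S^\dagger)=\log\sum_{|B|=m}|\det\mathbf G_B|^2e^{\lambda|B\cap S|}. \tag{6}$$
Let $\mu_S$ be the probability distribution on $m$-sets $B$ proportional to the summand in (6). It describes $m$ particles that repel each other logarithmically and are attracted to $S$. Put
$$\beta(S)=\mathbb E_{\mu_S}|B\triangle S| .$$
Differentiating (6) in $P$ gives $\operatorname{tr}\mathbf K_S=|S|-\frac P{1+P}\mathbb E_{\mu_S}|B\cap S|$. Also $2|S\setminus B|=|B\triangle S|+|S|-m$. Hence, for $p\le q$,
$$\frac{\mathbb E\beta(S)}{2n}\le\kappa^{(n)}\le\frac{\mathbb E\beta(S)}n+e^{-\lambda}. \tag{7}$$

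**Theorem 4.** Under the assumptions of Theorem 3, for all large $n$,
$$\frac c{\lambda\log\lambda}\le\frac{\mathbb E\beta(S)}n\le q-p+\frac{C\log\lambda}\lambda .$$

*Proof:* See Appendix D. ∎

### D. Effect of Additional Columns

When the support is unknown, we must control every set $E$ of false detections. We compare the increase in $\varphi$ caused by $E$ with the cost of describing $E$.

Let $R=\lceil1/\varepsilon\rceil$. For $E=\{x_1<\dots<x_N\}$, set $x_{N+1}=n$ and
$$\mathcal L(E)=\sum_{i=1}^N\big(1+\log\min\{x_{i+1}-x_i,R\}\big)\ \ge\ |E|.$$
The gaps $x_{i+1}-x_i$ determine $E$ and sum to at most $n$. Moreover $\sum_{d\ge1}e^{-2}\min\{d,R\}^{-2}e^{-d/R}\le\frac12$. Summing over $N$ gives the Kraft-type inequality
$$\sum_Ee^{-2\mathcal L(E)}\le2e^{\varepsilon n}. \tag{8}$$

**Theorem 5.** Under the assumptions of Theorem 3, for all large $n$, there is a random variable $\Xi=\Xi(\mathbf G,S)$ with $\mathbb E\Xi\le n\varepsilon\log^C(1/\varepsilon)$ such that
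$$\varphi(S\cup E)-\varphi(S)\ge7\mathcal L(E)-\Xi\qquad\text{for every }E\subseteq S^c. \tag{9}$$

*Proof:* See Appendix E. ∎

The idea is that the fluctuations of $S$ create a potential close to a Brownian path. Sites in $E$ let particles move downhill without losing their reward $\lambda$. A set can prevent long downhill moves only by clustering near the peaks of the potential. Such a set has a short description, and short moves then gain enough.

### E. Proof of Theorem 3

*Lower bounds.* Theorem 1, Theorem 4 and (7) show that $D^{(n)}$ and $M^{(n)}$ are at least $c\max\{q-p,1/(\lambda\log\lambda)\}$. One of $q-p$ and $1/\lambda$ is at least $\varepsilon/2$, which gives the left end of (4).

*Upper bound on $D^{(n)}$.* Draw $\mathbf v'$, with support $T$, from the posterior given $(\mathbf y,\mathbf G)$, conditionally independently of $\mathbf v$. The two vectors are exchangeable given $(\mathbf y,\mathbf G)$. Let $E=T\setminus S$.

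Condition on $\mathbf G$. Let $\pi_S$ be the prior probability of $S$, and $f_S$ the density of $\mathbf y$ given $S$. The marginal density $f$ of $\mathbf y$ is at least both $\pi_Sf_S$ and $\pi_Tf_T$, so
$$\mathbb P[S,T\,|\,\mathbf G]=\int\frac{\pi_Sf_S\,\pi_Tf_T}f\le\sqrt{\pi_S\pi_T}\int\sqrt{f_Sf_T}.$$
The last integral equals $e^{(\varphi(S)+\varphi(T))/2}$ divided by the determinant (5) with $\mathbf w=(1_S+1_T)/2$. Since $1+P/2\ge(1+P)/2$, that determinant is at least $2^{-|S\triangle T|}e^{\varphi(S\cup T)}$. Take logarithms and expectations, and use exchangeability:
$$\mathbb E[\varphi(S\cup E)-\varphi(S)]\le H(T|S,\mathbf G)+2\log2\cdot\mathbb E|E|. \tag{10}$$

Given $S$, the set $T$ is determined by $T\setminus S$ and $S\setminus T$, which have the same law. By (8),
$$H(T|S,\mathbf G)\le2H(E)\le4\,\mathbb E\mathcal L(E)+2\varepsilon n+2\log2.$$
Since $4+2\log2<6$, combining (9) and (10) yields
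$$\mathbb E\mathcal L(E)\le\mathbb E\Xi+2\varepsilon n+2\log2. \tag{11}$$
The randomized estimator $T$ makes $2\mathbb E|E|\le2\mathbb E\mathcal L(E)$ errors on average. This proves the bound on $D^{(n)}$.

*Upper bound on $M^{(n)}$.* For a set $W$, let $\hat{\mathbf v}_W=P\mathbf K_W\mathbf G_W^\dagger\mathbf y$, extended by zero outside $W$. Exchangeability gives
$$nPM^{(n)}=\tfrac12\mathbb E\|\mathbf v-\mathbf v'\|^2\le2\,\mathbb E\|\mathbf v-\hat{\mathbf v}_{S\cup T}\|^2.$$
Fix $\mathbf G$, $S$ and a deterministic $W\supseteq S$. Then $\mathbf v-\hat{\mathbf v}_W$ is centered Gaussian with covariance at most $P\mathbf K_W\preceq P\mathbf I$. Therefore
$$\log\mathbb E\,e^{\|\mathbf v-\hat{\mathbf v}_W\|^2/(2P)}\le\operatorname{tr}\mathbf K_W\le\operatorname{tr}\mathbf K_S+|W\setminus S|.$$
The last step uses $\operatorname{tr}\mathbf K_W=|W|-m+\operatorname{tr}(\mathbf I+P\mathbf G_W\mathbf G_W^\dagger)^{-1}$. By (8), the sum
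$$\sum_{W\supseteq S}\exp\Big(\frac{\|\mathbf v-\hat{\mathbf v}_W\|^2}{2P}-\operatorname{tr}\mathbf K_S-3\mathcal L(W\setminus S)\Big)$$
has mean at most $2e^{\varepsilon n}$. Keep only the term $W=S\cup T$ and apply Jensen's inequality:
$$nM^{(n)}\le4\big(n\kappa^{(n)}+3\,\mathbb E\mathcal L(E)+\varepsilon n+\log2\big).$$
Now use (7), Theorem 4 and (11). ∎

## IV. Conclusion

The error floor of [1] at $p=q$ is forced neither by the number of measurements nor by random sampling of a unitary matrix. For $p\le q$, the infimum of the high-SNR error rate over all matrices is $\min\{q,1-q\}(1-p/q)$. Near the critical rate, a single circulant unitary matrix attains it up to a polylogarithmic factor.

The results are asymptotic, and the constants are too large to indicate a gain at practical SNR. We give no efficient decoder for the matrices of Theorem 3, and we do not know whether the logarithms in (4) are necessary. The decay $(\log P)^{-1+o(1)}$ is established for the two ensembles studied here, and is not claimed to be the fastest over all matrices.

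## Appendix A: Proof of Theorem 2

Fix a block size $N$. Let $\mathbf H$ be the $N\times N$ Hilbert matrix, whose square submatrices are all nonsingular, and let $\boldsymbol\Lambda=\operatorname{diag}(\tau,\dots,\tau^N)$. Take $\mathbf U$ block diagonal with unitary blocks $\exp(i\theta\boldsymbol\Lambda\mathbf H\boldsymbol\Lambda)$, completed by an identity block of size less than $N$.

Consider one block, and divide $\mathbf y$ and $\mathbf v$ by $\sqrt P$. We take the limits $P\to\infty$, $\theta\to0$ and $\tau\to0$, in that order. After the first limit,
$$y_j=v_j+i\theta\tau^j(\mathbf H\boldsymbol\Lambda\mathbf v)_j+O(\theta^2),\qquad j\in\mathcal A.$$
The test $|y_j|>\sqrt\theta$ therefore recovers $b_j$ for $j\in\mathcal A$, with probability tending to one. For $j\in\mathcal A_0:=\mathcal A\setminus S$, as $\theta\to0$,
$$w_j:=\frac{y_j}{i\theta\tau^j}-\sum_{k\in\mathcal A}H_{jk}\tau^ky_k\ \longrightarrow\ \sum_{k\notin\mathcal A}H_{jk}\tau^kv_k .$$

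Let $k_1<k_2<\cdots$ be the elements of $S\setminus\mathcal A$. Suppose that $k_1,\dots,k_{r-1}$ are known and $r\le|\mathcal A_0|$. Restrict the corresponding columns of $\mathbf H$ to the rows $\mathcal A_0$. The distance from the limit of $\mathbf w$ to their span is zero if $k_r$ does not exist. Otherwise it is $\tau^{k_r}(\gamma|v_{k_r}|+O(\tau))$, with $\gamma>0$ independent of $\tau$. Rounding its logarithm to base $\tau$ thus finds $k_r$, or shows that it does not exist, with probability tending to one.

In this way the decoder reads the unsampled bits in increasing order until it has found $|\mathcal A_0|$ ones or exhausted the block. This is a stopping rule, so the unread bits remain iid Bernoulli-$q$. They contain exactly $(|S|-m)^+$ ones, so their expected number is $\mathbb E(|S|-m)^+/q$. Guessing them from the prior gives the limiting error rate
$$\min\{q,1-q\}\,\frac{\mathbb E(|S|-m)^+}{qN}.$$
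As $N\to\infty$, this tends to $\min\{q,1-q\}(1-p/q)$. ∎

## Appendix B: Determinants and Particle Moves

Sites are elements of $\mathbb Z_n$, and $|x|$ is the cyclic distance to $0$. An *arc* is a set of consecutive sites, and its length is its cardinality. Define the even, $n$-periodic kernel
$$g(t)=-\log\Big(\frac n\pi\Big|\sin\frac{\pi t}n\Big|\Big),\qquad g(0)=0.$$
For $0<|t|\le n/2$ we have $g(t)=-\log|t|+O(1)$, $|g'(t)|\le1/|t|$ and $|g''(t)|\le C/t^2$. Hence the second difference $g_2(x)=g(x+1)+g(x-1)-2g(x)$ satisfies $|g_2(x)|\le C/(1+|x|^2)$. Put
$$\mathcal Q(\nu,\nu')=\sum_{x,j}\nu(x)\nu'(j)g(x-j),\qquad\mathcal Q(\nu)=\mathcal Q(\nu,\nu).$$
Let $\alpha(x)=(a_x+a_{x+1})/2$ for the delay, and $\alpha(x)=m/n$ for consecutive DFT rows.

**Lemma 1.** There are a function $\eta$ with $\|\eta\|_\infty\le C$ and a number $c_0$ with $|c_0|\le Cn$, both independent of $B$, such that for every $m$-set $B$,
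$$-\log|\det\mathbf G_B|^2=\mathcal Q(1_B-\alpha)+\sum_{x\in B}\eta(x)+c_0. \tag{12}$$

*Proof:* For distinct points, $|\omega^s-\omega^t|=(2\pi/n)e^{-g(s-t)}$. For the delay, Cauchy's determinant formula applied to (2) gives
$$-\log|\det\mathbf G_B|^2=2m\log\pi+\mathcal Q(1_B)+\mathcal Q(a)-2\sum_{x\in B,\,j\in\mathcal A}g(x-j+\tfrac12).$$
Now $g(x+\frac12)=\frac12(g(x)+g(x+1))+O(1/(1+|x|^2))$. So the double sum is $\mathcal Q(1_B,\alpha)$ plus the sum over $B$ of a bounded function. Also
$$\mathcal Q(\alpha)-\mathcal Q(a)=\tfrac14\sum_{x,j}a_xa_jg_2(x-j)=O(n).$$
This proves (12) for the delay.

For DFT rows, Vandermonde's formula gives $|\det\mathbf G_B|^2=n^{-m}(2\pi/n)^{m(m-1)}e^{-\mathcal Q(1_B)}$. From $\prod_{x\ne0}|1-\omega^x|=n$ we get $\sum_xg(x)=(n-1)\log(2\pi/n)-\log n$. Thus (12) holds with $\eta=0$ and $c_0=m(1-m/n)\log2\pi$. ∎

Define the *potential*
$$V(x)=2\sum_jg(x-j)(b_j-\alpha(j))+\eta(x).$$
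We call $F$ a *primitive* of $\nu$ if $\nu(x)=F(x)-F(x-1)$. We use the seminorm
$$[F]^2=\sum_{x\ne j}\frac{(F(x)-F(j))^2}{|x-j|^2}.$$

**Lemma 2.** Let $F$ be a primitive of $\nu$.

(a) $|\mathcal Q(\nu)|\le C[F]^2$. The indicator of an arc of length $d$ has $[F]^2\le C\log(1+d)$. If the $F_i$ have disjoint supports, then $[\sum_iF_i]^2\le2\sum_i[F_i]^2$.

(b) If $\zeta$ takes values in $\{0,\pm1\}$ and $L\ge2$, then $|\mathcal Q(\nu,\zeta)|\le CL\|F\|_\infty(\|\zeta\|_1+ne^{-L})$.

(c) Let $\nu_{x,d}=\delta_x-\delta_{x+d}$ with $1\le d\le n/2$. Then
$$\sum_{1\le d'\le n/2}(d')^{-3/2}\sum_{x'}|\mathcal Q(\nu_{x,d},\nu_{x',d'})|\le C\sqrt d.$$

*Proof:* Summation by parts and $\sum_rg_2(r)=0$ give, for primitives $F,F'$ of $\nu,\nu'$,
$$\mathcal Q(\nu,\nu')=\frac12\sum_rg_2(r)\sum_j\big(F(j+r)-F(j)\big)\big(F'(j+r)-F'(j)\big). \tag{13}$$

(a) The first claim follows from (13). The second follows from $\sum_{r\ge1}\min\{r,d\}/r^2\le C\log(1+d)$. For the third, at most two of the differences $F_i(x)-F_i(j)$ are nonzero for each pair $x,j$.

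(b) The convolution $g*\nu$ is the convolution of $F$ with
$$g(j)-g(j-1)=-\frac\pi n\cot\Big(\frac{\pi j}n\Big)1\{j\ne0\}+O\Big(\frac1{1+|j|^2}\Big).$$
We use M. Riesz's inequality: for $L\ge2$, convolution with $1\{j\ne0\}/j$ has norm at most $2L$ on $\ell^L(\mathbb Z)$ (see [17]). The cotangent kernel is the periodization of this kernel, and it annihilates constants. Applying the inequality to a growing number of periods of $F$ minus its mean gives $\|g*\nu\|_L\le CL\|F\|_L$.

Put $h=\|\zeta\|_1+ne^{-L}$. By Hölder's inequality, $|\mathcal Q(\nu,\zeta)|\le CL\|F\|_\infty\,h\,(n/h)^{1/L}$, and $(n/h)^{1/L}\le e$.

(c) Take absolute values in (13) and sum over the translates of $F'$. The result is at most $C\sum_{r\ge1}r^{-2}\min\{r,d\}\min\{r,d'\}$. Then apply the estimate $\sum_{k\ge1}k^{-3/2}\min\{k,r\}\le C\sqrt r$ twice. ∎

A *move* $(x,x')$ for $B$ takes a particle from a source $x'\in B$ to a target $x\notin B$. A *family* of moves uses each site at most once, and so produces a new $m$-set $B'$. Let $\nu=1_{B'}-1_B$. As its primitive $F$, take the sum of the signed indicators of the short arcs joining the two ends of each move. Call $\|F\|_\infty$ the *load* of the family. For a parameter $L\ge2$, define its *profit* as
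$$\Pi=\sum_{\text{moves}}\big(V(x')-V(x)-2L\big)-\mathcal Q(\nu).$$

**Lemma 3.** Let $W\supseteq S$, $f\ge1$ and $ne^{-L}\ge1$. Suppose that every $m$-set $B$ with $|B\triangle S|\le2\beta(S)$ has a family of moves with load at most $f$ and
$$\Pi-\lambda\,\#\{\text{targets outside }W\}\ge\Gamma.$$
Then $\varphi(W)-\varphi(S)\ge\Gamma-CLf\,(\beta(S)+ne^{-L})$.

*Proof:* By (12),
$$\log\frac{|\det\mathbf G_{B'}|^2}{|\det\mathbf G_B|^2}=\Pi+L|B\triangle B'|-2\mathcal Q(\nu,1_B-1_S).$$
By Lemma 2(b), the last term has absolute value at most $\Gamma_0=CLf(\beta(S)+ne^{-L})$. Also $|B'\cap W|\ge|B\cap S|-\#\{\text{targets outside }W\}$. Hence
$$|\det\mathbf G_B|^2e^{\lambda|B\cap S|}\le e^{\Gamma_0-\Gamma}\,e^{-L|B\triangle B'|}\,|\det\mathbf G_{B'}|^2e^{\lambda|B'\cap W|}.$$
Sum over the sets $B$ in the hypothesis. By Markov's inequality, the left side sums to at least $e^{\varphi(S)}/2$. For each $B'$ we have $\sum_Be^{-L|B\triangle B'|}\le(1+e^{-L})^n$. So the right side sums to at most $\exp(\Gamma_0-\Gamma+ne^{-L}+\varphi(W))$. ∎

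## Appendix C: Brownian Approximation of the Potential

We use the Komlós–Major–Tusnády approximation [18] in Sakhanenko's form [19]. There is an absolute constant $c>0$ such that iid centered $\xi_1,\dots,\xi_N$ with $|\xi_j|\le2$ can be coupled with iid centered Gaussians $\gamma_j$ of the same variance so that
$$\mathbb E\exp\Big(c\max_{k\le N}\Big|\sum_{j\le k}(\xi_j-\gamma_j)\Big|\Big)\le1+\sqrt N. \tag{14}$$

Let $\xi_j=b_j-q-(a_j-p)$ for the delay, and $\xi_j=b_j-q$ for DFT rows. The variance $\sigma^2$ of $\xi_j$ lies in $[q(1-q),\frac12]$.

**Lemma 4.** Let $X$ be a Brownian motion with variance $4\pi^2\sigma^2$ per unit time. For every integer $K\ge2$, all large $n$ and every site $o$, there is a coupling under which, with probability at least $1-K^{-2}$,
$$\max_{0\le x\le K}|V(o+x)-V(o)-X(x)|\le C\log^2K.$$

*Proof:* By stationarity take $o=0$, and index sites by $(-n/2,n/2]$. Put $w_x(j)=g(x-j)-g(-j)$. For $|j|\ge2K$,
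$$|w_x(j)|\le CK/|j|,\qquad|w_x(j+1)-w_x(j)|\le CK/j^2.$$
The supremum and total variation of $w_x$ are therefore $O(\log K)$, and $\sum_{|j|>K^2}w_x(j)^2\le C$.

The sequence $b-\alpha-\xi$ is a constant plus a sequence with bounded primitive. The constant does not affect $V(x)-V(0)$. Summation by parts gives
$$V(x)-V(0)=2\sum_jw_x(j)\xi_j+O(\log K).$$

On $\mathbb Z$, let $\tilde g(j)=-\psi(|j|+\frac12)$, where $\psi$ is the digamma function. Then $\tilde g(j+1)-\tilde g(j)=-1/(j+\frac12)$, and $\tilde g(j)=-\log|j|+O(j^{-2})$ for $j\neq0$. Define $\tilde w_x$ from $\tilde g$ as $w_x$ was defined from $g$. It obeys the same bounds. Since $g(j)\to-\log|j|$ as $n\to\infty$ for $j\ne0$, we have $\sum_{|j|\le K^2}|w_x(j)-\tilde w_x(j)|\le C$ for large $n$.

Couple $\xi_j$ and $\gamma_j$ on $|j|\le K^2$ by (14), and extend $\gamma$ to an iid sequence on $\mathbb Z$. With probability at least $1-K^{-2}$, the following two events hold.

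- All partial sums of $\xi-\gamma$ on $|j|\le K^2$ are $O(\log K)$.
- For all $0\le x\le K$, the sums of $w_x\xi$ and of $\tilde w_x\gamma$ over $|j|>K^2$ are $O(\log K)$. This follows from sub-Gaussian tail bounds.

On these events, another summation by parts gives
$$V(x)-V(0)=2\sum_{j\in\mathbb Z}\tilde w_x(j)\gamma_j+O(\log^2K).$$
The increments in $x$ of the Gaussian term are $-2\sum_j\gamma_j/(x-j+\frac12)$. They are iid with variance $4\pi^2\sigma^2$, because
$$\sum_{j\in\mathbb Z}\frac1{(j+\frac12)(j+r+\frac12)}=\pi^2\,1\{r=0\}.\qquad∎$$

## Appendix D: Proof of Theorem 4

**Upper bound.** By (6), $\varphi(S)$ is convex in $\lambda$ and vanishes at $\lambda=0$. Its derivative $\mathbb E_{\mu_S}|B\cap S|$ is therefore at least $\varphi(S)/\lambda$. Keeping a single term $B_0$ in (6) gives
$$\beta(S)\le|B_0\triangle S|-\frac2\lambda\log|\det\mathbf G_{B_0}|^2. \tag{15}$$

For DFT rows, define $a_x=\lfloor(x+1)m/n\rfloor-\lfloor xm/n\rfloor$. Then in both ensembles $\sum_xa_x=m$, and $a-\alpha$ has a primitive bounded by one.

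Partition $\mathbb Z_n$ into arcs $J$ with lengths between $\ell=\lceil\lambda^2\rceil$ and $2\ell$, and let $m_J=\sum_{x\in J}a_x$. Form $B_0$ from $S$ by adding or deleting uniformly chosen points in each $J$ until it contains $m_J$ points. Then
$$\mathbb E|B_0\triangle S|=\sum_J\mathbb E\big||S\cap J|-m_J\big|\le n(q-p)+Cn/\lambda.$$

Given $a$, the set $B_0\cap J$ is a uniform $m_J$-subset of $J$. Consider a subarc of $J$ of length $d$. The sums of $1_{B_0}$ and of $a$ over it each differ from $dm_J/|J|$ by at most $Cd$ in mean square. This is the hypergeometric variance bound, except for the deterministic sequence $a$, where the difference is $O(1)$.

The sum of $1_{B_0}-a$ over a whole $J$ is zero. So a primitive $F$ of $1_{B_0}-\alpha$ satisfies
$$\mathbb E(F(x+d)-F(x))^2\le C\min\{d,\ell\},$$
and hence $\mathbb E[F]^2\le Cn\log\lambda$. Lemmas 1 and 2(a) give $-\mathbb E\log|\det\mathbf G_{B_0}|^2\le Cn\log\lambda$. Substituting in (15) proves the upper bound.

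**Lower bound.** Take $\lfloor n/(3\ell)\rfloor$ disjoint arcs of length $3\ell$. Call such an arc *tilted* if:

- its first third contains at least $(1-q)\ell/2$ sites outside $S$;
- its last third contains at least $q\ell/2$ sites in $S$;
- $V(x')-V(x)\ge2\lambda$ for all $x$ in the first third and all $x'$ in the last third.

By Lemma 4, Brownian scaling and the law of large numbers, each arc is tilted with probability at least $c$ when $\lambda$ is large. Let $N$ be the number of tilted arcs.

Suppose $|B\triangle S|\le2\beta(S)$. All but $C\beta(S)/\ell$ tilted arcs contain a site outside $B$ in their first third and a site of $B$ in their last third. Make one such move in each of these arcs, and take $L=2\log\lambda$. The load is at most one. By Lemma 2(a), the profit per move is at least $2\lambda-C\log\lambda\ge3\lambda/2$. Lemma 3 with $W=S$ gives
$$0\ge\frac\lambda2\Big(N-\frac{C\beta(S)}\ell\Big)-C\Big(\beta(S)+\frac n{\lambda^2}\Big)\log\lambda .$$
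Since $\mathbb EN\ge cn/\lambda^2$, we obtain $\mathbb E\beta(S)\ge cn/(\lambda\log\lambda)$. ∎

## Appendix E: Proof of Theorem 5

We first choose a large integer $A=A(q)$, then take $\varepsilon_0$ small, and finally $n$ large. In this appendix the constants $c,C$ do not depend on $A$. Set
$$L=\lceil\log(1/\varepsilon)\rceil,\qquad\rho=L^A,\qquad u=\rho^2,\qquad s=u/L^2,\qquad t=s^2.$$
Let $d_k=2^kL^6$ and $k_0=\lfloor(A-6)\log_2L\rfloor$, so that $d_{k_0}\le\rho$.

### 1) Regular sites

For $0\le k<k_0$, say that scale $k$ *rises* at $x$ if
$$V(x+d)-V(x)\ge\sqrt d\quad\text{for all integers }d\in[\tfrac32d_k,2d_k).$$
Call $x$ *steep* if at least $c_1k_0$ scales rise at $x$. The constant $c_1=c_1(q)>0$ is chosen below. A site $o$ is *regular* if the following conditions hold within $[o,o+2R]$.

- **(R1)** In every arc of length at least $L^2$, a fraction at least $q/2$ of the sites belong to $S$.
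- **(R2)** $|V(x)-V(x')|\le u/2$ whenever $|x-x'|\le u$.
- **(R3)** For every arc $I$, the set $\{x\in I:V(x)>\max_IV-u\}$ is covered by at most $L^2$ disjoint arcs of length $u^2$ that start in $I$.
- **(R4)** Every arc of length $u^2$ contains at most $u^2/L^8$ sites that are not steep.

**Lemma 5.** Each site is regular with probability at least $1-\varepsilon$.

*Proof:* Take $o=0$ and apply Lemma 4 with $K=3R$. Except with probability $\varepsilon^2$, the function $V-V(0)$ is within $CL^2$ of $X$. We show that each remaining failure has probability at most $R^Ce^{-cL^2}$, which is $o(\varepsilon)$. For (R1) this follows from Hoeffding's inequality, and for (R2) from Gaussian tails.

For (R3), we may assume $|X|\le R$ on the window. Let $x_0$ be the first site of $I$, and let $j$ be the integer with $ju\le\max_IX<(j+1)u$. The set in (R3) is contained in $\{X\ge(j-2)u\}$.

For fixed $x_0$ and $j$, let $\tau_1$ be the first integer at or after $x_0$ where $X\ge(j-2)u$. Let $\tau_{i+1}$ be the first such integer at or after $\tau_i+u^2$. If the first $L^2$ arcs $[\tau_i,\tau_i+u^2)$ do not cover the set, then $\tau_{L^2+1}\in I$. In that case
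$$X(\tau_i+u^2)-X(\tau_i)<3u\qquad\text{for all }i\le L^2.$$
By the strong Markov property, this has probability at most $(1-c)^{L^2}$. There are $O(R^2)$ pairs $(x_0,j)$, which proves (R3).

For (R4), define rising and steepness for $X$ with $2\sqrt d$ in place of $\sqrt d$. These imply the corresponding properties for $V$, because $\sqrt d\ge L^3$. Fix $x$ and put $Y_k=(X(x+d_k)-X(x))/\sqrt{d_k}$. Then $Y_{k+1}=(Y_k+Z_k)/\sqrt2$, where $Y_0,Z_0,Z_1,\dots$ are iid Gaussian. Young's convolution inequality and a chi-square bound give
$$\sum_{k<k_0}Y_k^2\le12\Big(Y_0^2+\sum_{k<k_0}Z_k^2\Big)\le C_1k_0,$$
except with probability $e^{-k_0}$. On this event, at least half of the indices satisfy $Y_k\ge-\sqrt{2C_1}$.

Given the path up to $x+d_k$, such a scale rises with probability at least some $c_2(q)>0$, by Brownian scaling. Whether it rises is determined by time $x+d_{k+1}$. Set $c_1=c_2/4$. By Azuma's inequality, $x$ fails to be steep with probability at most $2e^{-ck_0}$. For large $A$, this is at most $L^{-8}/2$.

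Steepness for $X$ is independent across sites in the same residue class modulo $\rho$. An arc of length $u^2=\rho^4$ has $\rho^3$ sites in each class. By Hoeffding's inequality, it violates (R4) with probability at most $\rho\exp(-\rho^3L^{-16}/2)$. A union bound over arcs finishes the proof. ∎

Let $\Xi_0=\beta(S)+\#\{\text{irregular sites}\}+\varepsilon n$. Theorem 4 and Lemma 5 give
$$\mathbb E\Xi_0\le C\varepsilon Ln. \tag{16}$$

### 2) Grouping the points of $E$

Fix $E\subseteq S^c$ and an $m$-set $B$ with $|B\triangle S|\le2\beta(S)$. Split $E$ into consecutive groups of $t$ points, the last possibly incomplete. The *span* $I$ of a group is the arc from its first point to its last. Call a group *clean* if:

- it is complete, and its span has length at most $R$;
- its first point is regular;
- no site of $B\triangle S$ lies within distance $\rho$ of its span.

The spans are disjoint, and complete groups have spans of length at least $t>2\rho+1$. So each site of $B\triangle S$ spoils at most two complete groups, and at most $n/R$ spans are too long. Hence at most $C\Xi_0$ groups are not clean. Any group contributes at most $3tL$ to $\mathcal L(E)$.

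A clean group is *scattered* if at least $s$ of its points satisfy $V(x)\le\max_IV-u$. Otherwise it is *clustered*. Let $N_1$ and $N_2$ be the numbers of scattered and clustered groups.

By (R3), all but at most $s$ points of a clustered group lie in at most $L^2$ disjoint arcs, of total length at most $L^2u^2=tL^6$. The gaps between its points inside a common arc therefore sum to at most $tL^6$. There are at most $s+L^2$ other gaps. By concavity of the logarithm, the group contributes at most
$$t+t\log(1+L^6)+2L(s+L^2)\le7t\log L$$
to $\mathcal L(E)$. Consequently,
$$\mathcal L(E)\le3tL\,N_1+7t(\log L)N_2+CtL\,\Xi_0. \tag{17}$$

We now build two families of moves, with targets in $E$ and sources in $S$. Both are valid for $B$, because $B$ and $S$ agree near clean groups.

### 3) Scattered groups

In each scattered group, take as targets $s$ points with $V\le\max_IV-u$. Choose a subarc of $I$ of length $u$ that contains a maximizer of $V$ on $I$. By (R1), it contains at least $qu/2\ge s$ points of $S$. Take $s$ of them as sources. By (R2), each move has $V(x')-V(x)\ge u/2$.

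The primitive for one group is supported in $I$ and is a sum of $s$ signed indicators of arcs of length at most $R$. Its squared seminorm is thus at most $Cs^2L$. The whole family has load at most $s$, and Lemma 2(a) bounds its profit:
$$\Pi_1\ge N_1\big(s(u/2-2L)-Cs^2L\big)\ge\tfrac14tL^2N_1\ge14\cdot3tL\,N_1. \tag{18}$$

### 4) Clustered groups

By (R3) and (R4), each clustered group has at least $t-s-u^2/L^6\ge t/2$ steep points. Call $(x,x+d)$ a *candidate* if $x$ is one of these points and
$$x+d\in S,\qquad L^6\le d\le\rho,\qquad V(x+d)-V(x)\ge\sqrt d .$$
Let $\Theta$ be the sum of $1/d$ over all candidates. By (R1), each rising scale at $x$ contributes at least $q/10$ to this sum. Therefore
$$\Theta\ge c\,k_0\,tN_2 .$$

Select each candidate independently with probability $\theta d^{-3/2}$, where $\theta\in(0,1)$ is a small absolute constant. Discard every selected candidate that shares a site with another selected candidate. What remains is a family of moves with load at most $\rho\le s$.

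A selected candidate is discarded with conditional probability at most $2\sum_{d\ge L^6}d^{-3/2}\le\frac12$. Since $\sqrt d-2L\ge\sqrt d/2$, averaging over the selection gives
$$\mathbb E\sum_{\text{moves}}\big(V(x')-V(x)-2L\big)\ge\theta\Theta/4.$$

Next, bound $\mathcal Q(\nu)$ by the sum of $|\mathcal Q(\nu_{x,d},\nu_{x',d'})|$ over all ordered pairs of selected candidates. Use Lemma 2(a) for the diagonal terms and Lemma 2(c) for the others:
$$\mathbb E\,\mathcal Q(\nu)\le\sum_{\text{candidates}}\theta d^{-3/2}\big(C\log(1+d)+C\theta\sqrt d\big)\le\theta\Theta/8.$$
The last step holds because $\theta$ is small and $d\ge L^6$ is large. Some outcome of the selection therefore has profit
$$\Pi_2\ge\theta\Theta/8\ge c\,k_0\,tN_2\ge14\cdot7t(\log L)N_2, \tag{19}$$
provided $A$ is large enough.

### 5) Completion of the proof

By (17)–(19), the better of the two families has profit at least
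$$\tfrac12(\Pi_1+\Pi_2)\ge7\mathcal L(E)-CtL\,\Xi_0 .$$
This bound does not depend on $B$. All targets lie in $W=S\cup E$, and the load is at most $s$. Since $e^{-L}\le\varepsilon$, Lemma 3 gives (9) with $\Xi=CtL\,\Xi_0$. Finally, $t=L^{4A-4}$ and (16) give $\mathbb E\Xi\le n\varepsilon L^{4A}$. ∎
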